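\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\law}{\stackrel{\mathcal L}{\rightarrow}}
\newtheorem{lmm}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Asymptotic normality of recursive estimators fed with their own predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Amiri's recursive kernel regression estimators $r_n^\ell$ when a proportion $p(x)$ of the responses is replaced, on arrival, by the current prediction. For strongly mixing data, asymptotic normality at the usual rate holds if and only if $p(x)$ is less than an explicit threshold $p_\ell$. We give the limit theorems below, at and above this threshold. For the Ahmad-Lin estimator it equals $1/2$ in every dimension, and the relative efficiency of $r_n^\ell$ on clean data is exactly $4p_\ell(1-p_\ell)$.
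\end{abstract}

\section{Introduction}

A recursive estimator is meant to be used while it is being computed, so its predictions can find their way back into the data. A recording device may fill a gap with the current forecast, or an unlabelled record may be labelled by the model in service. If the substitution is not flagged, the estimator is then updated with its own output. We ask how much of this it can bear before its central limit theorem is lost.

The estimators we consider form the family introduced by Amiri \cite{Amiri12},
$$r_n^\ell(x)=\frac{\sum_{i=1}^n m(Y_i)\,h_i^{-d\ell}K\left(\frac{x-X_i}{h_i}\right)}{\sum_{i=1}^n h_i^{-d\ell}K\left(\frac{x-X_i}{h_i}\right)} .$$
The value $\ell=0$ gives the estimator of Ahmad and Lin \cite{AL}, and $\ell=1$ that of Devroye and Wagner \cite{DW}. Under strong mixing, Roussas and Tran \cite{RT} proved asymptotic normality for $\ell=1$, and Amiri \cite{Amiri} treated all $\ell\in[0,1]$. He pointed out that small values of $\ell$ give a smaller variance but require, in his proof, more restrictions on the dependence. We show that for the dependence created by feedback such a trade-off is real, and we compute it exactly.

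Several related problems have been studied. Chu and Cheng \cite{CC} analysed a single round of imputation followed by smoothing. For a sample mean contaminated by its earlier values, Amin et al. \cite{Amin} computed the variance, found a change of rate at contamination $1/2$, and showed that unequal weights can do better. In nonparametric estimation of a distribution, Fu et al. \cite{Fu} bounded the error of kernel estimates trained on their own samples. Wang, Niu and Li \cite{WNL} gave, for general learners and independent real data, an upper bound whose exponent is the minimum of the clean exponent and the fraction of real data. These two works contain no limit laws. Battiston and Cappello \cite{BC} and Hilbert \cite{Hilbert} proved weak convergence of recursive kernel density estimates driven only by their own samples. Finally, the three regimes that we obtain are familiar in finite dimension from Friedman's urn (Freedman \cite{Freedman}) and the elephant random walk (Bercu \cite{Bercu}, Kubota and Takei \cite{KT}).

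To our knowledge, no limit law has been obtained for a kernel regression estimator that keeps receiving both real responses and its own predictions. The methods of \cite{RT,Amiri} do not apply directly, since each substituted response depends on the whole past. Neither do urn methods: the state is a function, it is smoothed again at every step on a shrinking scale, and the noise need not be a martingale difference. We instead compare the recursion, path by path, with an averaged equation, and improve the error exponent in finitely many steps. This scheme is borrowed from regularity theory in homogenization (Avellaneda and Lin \cite{AvL}). The averaged equation is solved by a random walk in logarithmic time, as for measure-valued urns (Mailler and Marckert \cite{MM}); a discrete product similar to (\ref{L}) below appears in \cite{Hilbert}.

Section 2 contains the model, the results and five lemmas. The results are proved in Section \ref{proofs}.

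\section{Sequential regression estimation with feedback}
\subsection{Notation and assumptions}

Let $\{(X_i,Y_i,\delta_i,\zeta_i),\,i\in\mathbb N\}$ be a strictly stationary sequence in $\R^d\times\R^{d'}\times\{0,1\}\times\R$, and let $m:\R^{d'}\to\R$ be a Borel function. We write $f$ for the density of $X_0$, and
$$r(y)=\E(m(Y_0)\mid X_0=y),\qquad p(y)=P(\delta_0=1\mid X_0=y).$$
When $\delta_n=1$, the $n$th response is replaced by the current prediction plus a perturbation $\zeta_n$, which may be zero. Thus, for a fixed $\ell\ge0$, we start from $R_0^\ell=0$ and define
\begin{align}
Z_n&=(1-\delta_n)\,m(Y_n)+\delta_n\left[R_{n-1}^\ell(X_n)+\zeta_n\right],\nonumber\\
R_n^\ell(y)&=\frac{\sum_{i=1}^n Z_i\,h_i^{-d\ell}K\left(\frac{y-X_i}{h_i}\right)}{\sum_{i=1}^n h_i^{-d\ell}K\left(\frac{y-X_i}{h_i}\right)},\label{R}
\end{align}
with $0/0=0$. The estimator sees only the pairs $(X_i,Z_i)$. The fresh noise entering at time $i$ is
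$$\varepsilon_i=(1-\delta_i)\left[m(Y_i)-r(X_i)\right]+\delta_i\zeta_i .$$
We fix a point $x\in\R^d$ and work under the following conditions.

\medskip\noindent\textbf{\underline{Assumption H1.}} $K$ is an even probability density, vanishes outside the unit ball, and has a Lipschitz gradient.

\medskip\noindent\textbf{\underline{Assumption H2.}} $h_n=h_1n^{-\nu}$, with $h_1>0$ and $1/(d+4)\le\nu<1/d$.

\medskip\noindent\textbf{\underline{Assumption H3.}}
\begin{description}
\item[(i)] The strong mixing coefficients of $(X_i,Y_i,\delta_i,\zeta_i)$ satisfy $\alpha(k)=O(k^{-\rho})$ for every $\rho>0$.
\item[(ii)] $f$ is bounded, and the pairs $(X_0,X_k)$, $k\ge1$, have uniformly bounded densities.
\end{description}

\noindent\textbf{\underline{Assumption H4.}}
\begin{description}
\item[(i)] Near $x$, the functions $f$ and $p$ are $C^2$ and $r$ is $C^3$. Moreover $f(x)>0$, $p(x)<1$, and $|r|$ is bounded by a polynomial.
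\item[(ii)] $m(Y_0)$ and $\zeta_0$ have moments of all orders.
\item[(iii)] $\E(\varepsilon_0\mid X_0)=0$, and $v(y):=\E(\varepsilon_0^2\mid X_0=y)$ is continuous and positive at $x$.
\end{description}

The centring in {\bf H4(iii)} holds if $\delta_0$ and $Y_0$ are independent given $X_0$ and $\E(\zeta_0\mid X_0,\delta_0)=0$. If in addition $\zeta_0=0$, then $v(x)$ is $1-p(x)$ times the conditional variance of $m(Y_0)$. Assumption {\bf H3} bears on the input sequence only, not on $(Z_i)$. Our conditions on the kernel, the form of the bandwidth, the smoothness of $r$ and the mixing rate are stronger than those stated in \cite{Amiri}, and we have not tried to optimize them. They allow the biweight kernel and geometric mixing. On the other hand, we need no exponential moment, and we allow $\ell>1$ and $\nu\ge1/(d+2)$.

\subsection{Main result}

Write $p=p(x)$ and put
$$\kappa=\frac{1-d\nu}{2},\qquad c=1-d\nu(1-\ell),\qquad \lambda=c(1-p).$$
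Thus $\sqrt{nh_n^d}$ is a constant multiple of $n^\kappa$. It will turn out that an error present at time $i$ is damped by the factor $(i/n)^\lambda$ at time $n$. We have $\lambda>\kappa$ exactly when $p$ is less than
$$p_\ell:=1-\frac{\kappa}{c}=\frac{1-d\nu(1-2\ell)}{2\,[1-d\nu(1-\ell)]}.$$
In particular $p_0=1/2$, $p_1=(1+d\nu)/2$, and $p_\ell\uparrow1$ as $\ell\to\infty$. The bias term is
$$B_n=\frac{c\,b\,h_n^2}{\lambda-2\nu}\ \text{ if }\lambda\ne2\nu,\qquad B_n=c\,b\,h_n^2\ln n\ \text{ if }\lambda=2\nu,$$
where
$$b=\frac12\sum_{1\le j,k\le d}\left(\frac{\partial^2r(x)}{\partial x_j\partial x_k}+2\frac{\partial\ln f(x)}{\partial x_j}\frac{\partial r(x)}{\partial x_k}\right)\int z_jz_kK(z)\,dz .$$
An observation made at time $tn$ is smoothed repeatedly before time $n$. Its effective kernel is the probability density $L_t$ with Fourier transform
\begin{equation}\label{L}
\widehat L_t(\xi)=\widehat K(\xi)\exp\left\{-pc\int_t^1\left[1-\widehat K(s^\nu\xi)\right]\frac{ds}{s}\right\},\qquad 0\le t\le1
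\end{equation}
(see Lemma \ref{kernel}). We set $L_t=0$ for $t>1$.

\begin{thrm}\label{main}
Suppose that {\bf H1}--{\bf H4} hold, and let $n\to\infty$.
\begin{description}
\item[(a)] If $p<p_\ell$, then
$$\sqrt{nh_n^d}\left[R_n^\ell(x)-r(x)-B_n\right]\law\mathcal N\left[0,\ \frac{v(x)}{f(x)}\,s_\ell^2(p)\right],$$
where $s_\ell^2(p)=c^2\int_0^1t^{2(\lambda-\kappa)-1}\|L_t\|_2^2\,dt$.
\item[(b)] If $p=p_\ell$, then
$$\sqrt{\frac{nh_n^d}{\ln n}}\left[R_n^\ell(x)-r(x)-B_n\right]\law\mathcal N\left[0,\ \frac{v(x)}{f(x)}\,c^2\|L_0\|_2^2\right].$$
\item[(c)] If $p>p_\ell$, then $n^\lambda[R_n^\ell(x)-r(x)]$ converges almost surely to a finite random variable $W$ whose law has no atoms. Moreover
$$\sqrt{nh_n^d}\left[R_n^\ell(x)-r(x)-\frac{W}{n^\lambda}-B_n\right]\law\mathcal N\left[0,\ \frac{v(x)}{f(x)}\,\tilde s_\ell^{\,2}(p)\right],$$
where $\tilde s_\ell^{\,2}(p)=c^2\int_0^\infty t^{2(\lambda-\kappa)-1}\|L_t-L_0\|_2^2\,dt\in(0,\infty)$.
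\end{description}
\end{thrm}

The regime depends on the function $p(\cdot)$ only through its value at $x$. Heavy feedback in another region does not slow the estimator at $x$, even if no real response ever arrives there. For $\ell=1$ the exponent $\min(\kappa,1-p)$ has the same form as the upper bound of \cite{WNL}. Since $W\neq0$ almost surely, in our model this exponent is attained.

\begin{coro}\label{iff}
Under {\bf H1}--{\bf H4}, there are constants $z_n$ such that $\sqrt{nh_n^d}\,[R_n^\ell(x)-z_n]$ is asymptotically normal if and only if $p<p_\ell$, that is,
$$\ell>\frac{(1-d\nu)(2p-1)}{2d\nu(1-p)}.$$
Otherwise, every interval centred at $R_n^\ell(x)$ with length $O_P((nh_n^d)^{-1/2})$ covers $r(x)$ with probability tending to zero.
\end{coro}

The threshold can also be read from the variance. Let $U_1,U_2,\dots$ be independent with density $K$, and let $E_1<E_2<\cdots$ be the points of an independent Poisson process of rate one on $(0,\infty)$. Put
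$$M_k=\E\,(K*K)\Big(\sum_{j=1}^ke^{-\gamma E_j}U_j\Big),\qquad\gamma=\frac{\nu}{2(c-\kappa)} .$$

\begin{coro}\label{series}
Suppose that {\bf H1}--{\bf H4} hold.
\begin{description}
\item[(a)] We have $M_0=\|K\|_2^2$, the sequence $M_k$ has a positive limit, and
$$s_\ell^2(p)=\frac{1-d\nu}{4p_\ell(1-p_\ell)}\sum_{k=0}^\infty M_k\left(\frac{p}{p_\ell}\right)^k,\qquad p<p_\ell .$$
\item[(b)] If $K$ is radially nonincreasing and $0<p<1/2$, then for all small $\ell>0$ the estimator $R_n^\ell(x)$ has a strictly smaller asymptotic variance than $R_n^0(x)$, and its asymptotic bias $\lim\sqrt{nh_n^d}\,|B_n|$ is no larger.
\end{description}
\end{coro}

In the notation $\beta_a=1/(1-\nu a)$ of \cite{Amiri}, the factor in front of the series is $\beta_{d(1-2\ell)}/\beta_{d(1-\ell)}^2$. So for $p=0$ we recover the variance found there. The same two constants give the threshold, $p_\ell=\beta_{d(1-\ell)}/(2\beta_{d(1-2\ell)})$, and the trade-off mentioned in the introduction is
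$$\frac{s_0^2(0)}{s_\ell^2(0)}=4p_\ell(1-p_\ell).$$
For instance, at a given bandwidth, moving the threshold from $1/2$ to $3/4$ multiplies the variance on clean data by $4/3$, whatever $d$, $\nu$ and $K$. By part (b), the optimality of the Ahmad-Lin variance does not survive any positive amount of feedback.

\medskip
The proof starts from an equation for the error. From now on $x=0$, and {\bf H1}--{\bf H4} are in force. We often use the inequalities $c\ge2\kappa$, $2\nu\ge\kappa$ and $\lambda>0$, and we fix
$$\theta=\min(\kappa,\lambda,\nu)/(2d+3).$$
For real $t\ge1$, let $h_t=h_1t^{-\nu}$, $K_t=h_t^{-d}K(\cdot/h_t)$ and $e(t,y)=R^\ell_{\lfloor t\rfloor}(y)-r(y)$. The weights in (\ref{R}) are proportional to $k_i(y):=c\,i^{c-1}K_i(y-X_i)/f(0)$. Define
\begin{align*}
D(t,y)&=t^{-c}\sum_{i\le t}k_i(y),\qquad T_0u(t,y)=t^{-c}\sum_{2\le i\le t}k_i(y)\,\delta_i\,u(i-1,X_i),\\
g(t,y)&=t^{-c}\sum_{i\le t}k_i(y)\left[\varepsilon_i+r(X_i)-r(y)\right]-t^{-c}k_1(y)\delta_1r(X_1).
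\end{align*}
Since $Z_i=r(X_i)+\varepsilon_i+\delta_i(R^\ell_{i-1}-r)(X_i)$, we have $De=g+T_0e$ everywhere. Equivalently,
\begin{equation}\label{eq}
e=g+Te,\qquad\text{where }Tu:=T_0u+(1-D)u .
\end{equation}
We shall compare $T$ with the averaged operator
$$\bar Tu(t,y)=pc\,t^{-c}\int_1^ts^{c-1}\left[K_s*u(s,\cdot)\right](y)\,ds,$$
and $g$ with $g_1+g_2$, where
$$g_1(t,y)=t^{-c}\sum_{i\le t}k_i(y)\varepsilon_i,\qquad g_2(t,y)=cb\,t^{-c}\int_1^ts^{c-1}h_s^2\,ds .$$

For a quantity $U$ depending on $t$, $y$ and possibly other parameters, $U\preceq a_t$ means the following: for each $\eta>0$ there is $\tau\in(0,\nu/2)$ such that $U=O(t^\eta a_t)$ as $t\to\infty$, uniformly in the parameters and in the \emph{window} $|y|\le t^\tau h_t$. The implied constants may be random. The windows shrink as $t$ grows. Hence, for $a\ge0$, a sum or integral over $[1,t]$ of locally bounded terms is $\preceq t^a$ as soon as its part in the \emph{block} $[N,2N)$, $N=1,2,4,\dots$, is $\preceq N^a$.

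A \emph{field} is a Borel function on $[1,\infty)\times\R^d$ with $|u(t,y)|\le Ct^C(1+|y|)^C$ for some $C$. Let $\cO(\mu)$ be the space of fields with $u\preceq t^{-\mu}$. Outside the window $t\le(|y|/h_t)^{1/\tau}$. So a field is in $\cO(\mu)$ if and only if, for each $\eta>0$, there are $C$ and $q$ with
\begin{equation}\label{global}
|u(t,y)|\le Ct^{-\mu+\eta}(1+|y|/h_t)^q\quad\text{for all }t,y .
\end{equation}
Let $\cR(\mu)$ be the space of those $u\in\cO(\mu)$ for which $u(t',y')-u(t,y)\preceq t^{-\mu-\theta}$, uniformly over
\begin{equation}\label{near}
t\le t'\le t+t^{1-2\theta},\qquad|y'-y|\le t^{-2\theta}h_t .
\end{equation}
Both spaces decrease with $\mu$, and $\cO(\mu+\theta)\subset\cR(\mu)$.

We have $|R_n^\ell|\le\max_{i\le n}|Z_i|\le\sum_{i\le n}(|m(Y_i)|+|\zeta_i|)$ by induction. This sum and $\sum_{i\le n}|\varepsilon_i|$ are almost surely $O(n)$ by the ergodic theorem. So $e$, $g$ and $g_1$ are almost surely fields, and
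\begin{equation}\label{apriori}
e\in\cO(-1).
\end{equation}
The first two lemmas concern the averaged equation.

\begin{lmm}\label{kernel}
Formula (\ref{L}) defines even probability densities, and $t\mapsto L_t$ is continuous from $[0,1]$ to $L^2$. For each $q>0$ there is $C$ such that, for $t\in[0,1]$ and $z,w\in\R^d$,
\begin{align}
|L_t(z)|+|\nabla L_t(z)|&\le C(1+|z|)^{-q},\label{L1}\\
|L_t(z+w)-L_0(z)-w\cdot\nabla L_0(z)|&\le C(t^{2\nu}+|w|^2)(1+|w|)^q(1+|z|)^{-q}.\label{L2}
\end{align}
\end{lmm}

{\it Proof.} Let $(s_j)$ be a Poisson process on $(0,1]$ with intensity $pc\,ds/s$, independent of $(U_j)$, and let $S_t=\sum_{s_j>t}s_j^\nu U_j$. By Campbell's formula $\E\exp(\sum_js_j^\nu)<\infty$, so each moment of $S_t$ is bounded in $t$. The same formula shows that $L_t(z)=\E K(z+S_t)$ has Fourier transform (\ref{L}). Continuity follows from Plancherel's theorem and dominated convergence.

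The kernel $K$ satisfies (\ref{L1}). Also $|K(z+w)-K(z)-w\cdot\nabla K(z)|$ is at most $C|w|^2$ and vanishes for $|z|>1+|w|$. It is therefore at most $C|w|^2(1+|w|)^q(1+|z|)^{-q}$. Both bounds pass from $K$ to $L_t$, because
$$(1+|z+S_t|)^{-q}\le(1+|S_t|)^q(1+|z|)^{-q}.$$
Next, $S_0-S_t$ is centred, independent of $S_t$, and distributed as $t^\nu S_0$. Taking $w=S_0-S_t$ in the Taylor bound for $L_t$ and averaging gives $|L_0(z)-L_t(z)|\le Ct^{2\nu}(1+|z|)^{-q}$. This bound at $z+w$, together with the Taylor bound for $L_0$, gives (\ref{L2}). \hfill$\square$

\begin{lmm}\label{averaged}
For each field $F$, exactly one field $u$ satisfies $u=F+\bar Tu$.
\begin{description}
\item[(a)] For $F=g_1$ and $F=g_2$ the solutions are, respectively,
\begin{align*}
A(t,y)&=\frac{c\,t^{-\lambda}}{f(0)}\sum_{i\le t}i^{\lambda-1}\varepsilon_i\,h_i^{-d}L_{i/t}\left(\frac{y-X_i}{h_i}\right),\\
\bar B(t)&=cb\,t^{-\lambda}\int_1^ts^{\lambda-1}h_s^2\,ds .
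\end{align*}
\item[(b)] If $F\in\cO(\mu)$ with $\mu\le\lambda+2\nu$, there are $w\in\R$ and $w'\in\R^d$ such that $u-t^{-\lambda}(w+w'\cdot y)\in\cO(\mu)$.
\end{description}
\end{lmm}

{\it Proof.} For any field $u$,
$$|\bar T^ku(t,y)|\le Ct^C(1+|y|+kh_1)^C(pc\ln t)^k/k!\to0\quad\text{as }k\to\infty,$$
which proves uniqueness. For $s\le t$ put $\Gamma_{s,t}=h_s^{-d}L_{s/t}(\cdot/h_s)$. By (\ref{L}), $(t/s)^{pc}\,\widehat\Gamma_{s,t}=\widehat K_s\exp\{pc\int_s^t\widehat K_\sigma\,d\sigma/\sigma\}$. Differentiating in $t$ and integrating back,
$$(t/s)^{pc}\,\Gamma_{s,t}=K_s+pc\int_s^t(\sigma/s)^{pc}K_\sigma*\Gamma_{s,\sigma}\,\frac{d\sigma}{\sigma}.$$
Since $pc=c-\lambda$, this says that the forcing term $t^{-c}s^{c-1}K_s\mathbf 1_{\{t\ge s\}}$ has the solution $t^{-\lambda}s^{\lambda-1}\Gamma_{s,t}\mathbf 1_{\{t\ge s\}}$. Each of $g_1$, $g_2$ and $\bar TF$ is a superposition of translates of such terms. Fubini's theorem gives (a). Applied to the equation $u-F=\bar TF+\bar T(u-F)$, it also gives the general solution
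\begin{equation}\label{res}
u(t,y)=F(t,y)+pc\,t^{-\lambda}\int_1^ts^{\lambda-1}\int L_{s/t}(z+y/h_s)F(s,-h_sz)\,dz\,ds .
\end{equation}

For (b), fix $\eta>0$ and set
$$a_0(s)=\int L_0(z)F(s,-h_sz)\,dz,\qquad a_1(s)=h_s^{-1}\int\nabla L_0(z)F(s,-h_sz)\,dz .$$
By (\ref{global}) and (\ref{L1}), $a_0(s)=O(s^{-\mu+\eta})$ and $a_1(s)=O(s^{\nu-\mu+\eta})$. We have $|y|/h_s=(s/t)^\nu|y|/h_t$. Hence, by (\ref{L2}), the inner integral in (\ref{res}) is
$$a_0(s)+a_1(s)\cdot y+O\left(s^{-\mu+\eta}(s/t)^{2\nu}(1+|y|/h_t)^{q}\right)$$
for some $q$. As $\mu\le\lambda+2\nu$, the remainder contributes $O(t^{-\mu+\eta}(1+|y|/h_t)^q)$ to (\ref{res}). Take $w=pc\int_1^\infty s^{\lambda-1}a_0(s)\,ds$ if $\mu>\lambda$, and $w=0$ otherwise. Take $w'=pc\int_1^\infty s^{\lambda-1}a_1(s)\,ds$ if $\mu>\lambda+\nu$, and $w'=0$ otherwise. In all cases the corresponding integrals over $[1,t]$ are $w+O(t^{\lambda-\mu+\eta})$ and $w'+O(t^{\lambda+\nu-\mu+\eta})$. This proves (b). \hfill$\square$

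\medskip
The next two lemmas compare the true recursion with the averaged one. We use Davydov's inequality \cite{Davydov}, $|\mathrm{Cov}(U,V)|\le C\alpha(k)^{1/2}\|U\|_4\|V\|_4$ for functions of a past and a future separated by $k$ steps. We also use Rosenthal's inequality \cite{Rosenthal}: for independent centred variables and integers $q\ge1$,
$$\E\Big(\sum V_i\Big)^{2q}\le C_q\Big[\Big(\sum\E V_i^2\Big)^q+\sum\E V_i^{2q}\Big].$$

\begin{lmm}\label{dev}
For each block $[N,2N)$, let a nonrandom family of $O(N^C)$ sums $S=\sum_{i\in I}\psi_i(X_i,\delta_i,\varepsilon_i)$ be given. Suppose that, for each sum, $I$ is an interval of integers in the block and
$$|\psi_i|\le MN^{c-1}h_N^{-d}(1+|\varepsilon_i|)\,\mathbf 1_{\{|X_i-y|\le3h_N\}}$$
for some nonrandom $M$ and $y$ with $|y|\le N^{\nu/2}h_N$. Then almost surely, uniformly in the family,
$$S-\E S\preceq MN^{c-\kappa}\left(\sqrt{|I|/N}+N^{-\kappa}\right).$$
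\end{lmm}

{\it Proof.} Put $\Lambda=MN^{c-1}h_N^{-d}$ and $V_i=(\psi_i-\E\psi_i)/\Lambda$. Each moment of $V_i$ is bounded, and $\E V_i^2\le Ch_N^d$ for large $N$, because $f$ and $v$ are bounded near $0$. Fix $\eta>0$ and split $I$ into residue classes modulo $k=\lceil N^{\eta/2}\rceil$.

Expand the moment of order $2q$ of the sum over one class. By repeated use of Davydov's inequality, each of the at most $N^{2q}$ monomials has the same expectation as for independent variables, up to $C_q\alpha(k)^{1/2}$. The total error is bounded, by {\bf H3(i)}. Rosenthal's and Minkowski's inequalities now give
$$\|S-\E S\|_{2q}\le C_{q,\eta}\,k\,\Lambda\left(\sqrt{|I|h_N^d}+N^{1/(2q)}\right).$$
Here $\Lambda$ is of order $MN^{c-2\kappa}$ and $Nh_N^d$ is of order $N^{2\kappa}$. Markov's inequality with $q$ large, a union bound and the Borel-Cantelli lemma finish the proof. \hfill$\square$

\medskip
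The sums used below also depend on one or two points $y,y'$ of the window. Their terms are Lipschitz in these points with constant $O(N^C(1+|\varepsilon_i|))$, and $M$ is a multiple of a fixed power of $N$. A net of polynomially small mesh therefore makes Lemma \ref{dev} uniform in $y$ and $y'$.

Let $\mathcal E=\{0\}$ if $\lambda\ge\kappa$. If $\lambda<\kappa$, let $\mathcal E$ be the linear span of the fields
$$u_0(t,y)=t^{-\lambda}\left[1+c\ln t\;\nabla p(0)\cdot y\right],\qquad u_j(t,y)=t^{-\lambda}y_j,\quad1\le j\le d .$$

\begin{lmm}\label{operator}
On a single event of probability one, the following statements hold for all fields $u$ and all $\mu\le\kappa$.
\begin{description}
\item[(a)] If $u\in\cO(\mu)$, then $Tu\in\cR(\mu)$.
\item[(b)] If $u\in\cR(\mu)$, then $Tu-\bar Tu\in\cO(\mu+\theta)$.
\item[(c)] $g_1,g_2\in\cR(\kappa)$ and $g-g_1-g_2\in\cO(\kappa+\theta)$.
\item[(d)] If $u\in\mathcal E$, then $u-Tu\in\cO(\kappa+\theta)$.
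\end{description}
\end{lmm}

{\it Proof.} For $y$ near $0$ we have $\E K_i(y-X_i)=f(y)+O(h_i^2)$. Also $\sum_{i\le t}ci^{c-1}=t^c+O(1+t^{c-1})$. Lemma \ref{dev} therefore gives
\begin{equation}\label{D}
D(t,y)-f(y)/f(0)\preceq t^{-\kappa}.
\end{equation}
So $1-D\in\cO(\theta)$, and it is enough to prove (a) and (b) with $T_0$ in place of $T$. Applied to indicators of balls of radius $3h_N$ centred on a net, Lemma \ref{dev} also gives
\begin{equation}\label{count}
N^{c-1}h_N^{-d}\,\#\{i\in I:|X_i-y|\le2h_N\}\preceq N^c\left(|I|/N+N^{-\kappa}\right).
\end{equation}
Finally, under (\ref{near}) and for $i$ in a block with $N\le t$,
\begin{equation}\label{lip}
|k_i(y')-k_i(y)|\le CN^{-2\theta}N^{c-1}h_N^{-d}\,\mathbf 1_{\{|X_i-y|\le2h_N\}} .
\end{equation}

{\bf (a)} If $|X_i-y|\le2h_N$, then $u(i-1,X_i)\preceq N^{-\mu}$. By (\ref{count}), a block contributes $\preceq N^{c-\mu}$ to $t^cT_0u$, so $T_0u\in\cO(\mu)$. By (\ref{lip}), moving $y$ to $y'$ changes $t^cT_0u$ by $\preceq t^{c-\mu-2\theta}$. Moving $t$ to $t'$ adds $O(t^{1-2\theta})$ consecutive terms, whose sum is $\preceq t^{c-\mu-2\theta}$ by (\ref{count}). It also multiplies $t^{-c}$ by $1+O(t^{-2\theta})$. Thus $T_0u\in\cR(\mu)$.

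\medskip
{\bf (b)} Cut the block $[N,2N)$ into $O(N^{2\theta})$ intervals $I$ with integer endpoints and length at most $N^{1-2\theta}/4$, and intersect them with $[1,t]$. Cut $\R^d$ into a grid of cubes $Q$ of diameter $N^{-2\theta}h_N/4$. For a given $y$, only $O(N^{2\theta(d+1)})$ cells $I\times Q$ contribute to $T_0u$ or to $\bar Tu$.

On each such cell, $u(s,z)$ and $u(s-1,z)$ differ by $\preceq N^{-\mu-\theta}$ from one constant $u_{IQ}\preceq N^{-\mu}$. Replacing them by $u_{IQ}$ changes the contributions of the block to $t^cT_0u$ and $t^c\bar Tu$ by $\preceq N^{c-\mu-\theta}$, in view of (\ref{count}). It remains to compare the coefficients of $u_{IQ}$, namely
$$\sum_{i\in I}k_i(y)\delta_i\mathbf 1_Q(X_i)\qquad\text{and}\qquad pc\int_I\int_Qs^{c-1}K_s(y-z)\,dz\,ds .$$
These do not involve $u$, which is why the null set does not depend on $u$.

By Lemma \ref{dev}, each sum differs from its mean by $\preceq N^{c-\kappa}$. The total over the cells is $\preceq N^{c-\kappa+2\theta(d+1)}\le N^{c-\theta}$. To compare the means with the integrals, note that $p(z)f(z)-pf(0)\preceq N^{-\nu}$ for $|z-y|\le h_N$, and that $\|i^{c-1}K_i-s^{c-1}K_s\|_1=O(N^{c-2})$ for $|s-i|\le1$. An incomplete last unit interval costs $O(N^{c-1})$. So the absolute differences add up to $\preceq N^{c-\nu}$.

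The block thus contributes $\preceq N^{c-\mu-\theta}$ to $t^c(T_0u-\bar Tu)$. Summing over the blocks gives (b).

\medskip
{\bf (c)} Lemma \ref{dev} gives $t^cg_1\preceq t^{c-\kappa}$. With (\ref{lip}), it bounds the space increment of $t^cg_1$ by $\preceq t^{c-\kappa-2\theta}$. With $|I|=O(t^{1-2\theta})$, it bounds the time increment by $\preceq t^{c-\kappa-\theta}$. Hence $g_1\in\cR(\kappa)$. Both $g_2$ and $t\,\partial_tg_2$ are $O(t^{-\kappa})$, so $g_2\in\cR(\kappa)$.

For large $i$ and $y$ near $0$, Taylor's formula and the symmetry of $K$ give
$$\E\,k_i(y)[r(X_i)-r(y)]=c\,i^{c-1}h_i^2\left[b+O(h_i+|y|)\right].$$
On a block, the error terms add up to $\preceq N^{c-3\nu}$. By Lemma \ref{dev} with $M=Ch_N$, the deviation from the mean is $\preceq N^{c-\kappa-\nu}$. Both are $\preceq N^{c-\kappa-\theta}$. The initial terms, the last term of $g$ and the replacement of the sum by an integral contribute $O(t^{-c}+t^{-1})$ to $g-g_1-g_2$. This proves (c).

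\medskip
{\bf (d)} Let $\lambda<\kappa$, so that $p>0$ and $c>\lambda+\kappa$. Let $u$ be one of $u_0,\dots,u_d$. By the symmetry of $K$,
$$\E\,K_i(y-X_i)\delta_iu(i-1,X_i)=f(y)p(y)u(i-1,y)+O(h_i^2i^{-\lambda}\ln i).$$
Apply Lemma \ref{dev} with $M=CN^{-\lambda}$, replace the sum by an integral, and use (\ref{D}). Up to an error $\preceq t^{-\lambda-\kappa}$, the field $u-Tu=Du-T_0u$ equals
$$\frac{f(y)}{f(0)}\left[u(t,y)-c\,p(y)\,t^{-c}\int_0^ts^{c-1}u(s,y)\,ds\right].$$
For $u=u_j$ with $j\ge1$, the bracket is $t^{-\lambda}y_j[1-p(y)/p]$. For $u=u_0$, writing $\Delta=\nabla p(0)\cdot y$, it is
$$t^{-\lambda}\left[1+c\Delta\ln t-\frac{p(y)}{p}\left(1+c\Delta\ln t-\frac{\Delta}{p}\right)\right].$$
Since $p(y)=p+\Delta+O(|y|^2)$, both expressions are $O(t^{-\lambda}|y|^2\ln t)\preceq t^{-\lambda-2\nu}$. As $2\nu\ge\kappa$ and $\lambda\ge\theta$, (d) follows by linearity. \hfill$\square$

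\medskip
The last lemma is a central limit theorem for weighted sums of the fresh noise. Put $\Psi_i(\phi)=\varepsilon_ih_i^{-d/2}\phi(X_i/h_i)$. For a fixed $C_0$, let $\mathcal K$ be the class of Borel functions with $|\phi(z)|\le C_0(1+|z|)^{-d-1}$.

\begin{lmm}\label{clt}
{\bf (a)} There is a sequence $\omega_i\to0$ with the following property. If $\phi_i\in\mathcal K$ and $\sum a_i^2<\infty$, then $\sum a_i\Psi_i(\phi_i)$ converges in $L^2$, and
$$\Big|\mathrm{Var}\sum a_i\Psi_i(\phi_i)-f(0)v(0)\sum a_i^2\|\phi_i\|_2^2\Big|\le\sum a_i^2\omega_i .$$
{\bf (b)} Let $\phi_{ni}\in\mathcal K$, $|a_{ni}|\le i^{-1/2}$ and $\sup_n\sum_ia_{ni}^2<\infty$. Suppose that
$$\sum_ia_{ni}^2\|\phi_{ni}\|_2^2\to s^2\qquad\text{and}\qquad\lim_{\eta\to0}\limsup_{n\to\infty}\sum_{i\notin[n^\eta,n^2]}a_{ni}^2=0 .$$
Then $\sum_ia_{ni}\Psi_i(\phi_{ni})\law\mathcal N[0,f(0)v(0)s^2]$.
\end{lmm}

{\it Proof.} {\bf (a)} The $\Psi_i$ are centred. We have $\E\Psi_i(\phi)^2-f(0)v(0)\|\phi\|_2^2\to0$ uniformly in $\phi\in\mathcal K$. Indeed $fv$ is continuous at $0$, and the event that $X_i$ lies outside a fixed neighbourhood of $0$ contributes $O(h_i^{d+2})$. For $i<j$, H\"older's inequality and {\bf H3(ii)} give
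$$|\E\Psi_i\Psi_j|\le C(h_ih_j)^{-d/2}\|\varepsilon_0\|_8^2\,(h_ih_j)^{3d/4}\le Ch_j^{d/4}.$$
Davydov's inequality gives $|\E\Psi_i\Psi_j|\le Ch_j^{-d}\alpha(j-i)^{1/2}$. The geometric mean of these bounds, with weights $9/10$ and $1/10$, is $Ch_j^{d/8}\alpha(j-i)^{1/20}$. So the covariance terms add up to at most $C\sum a_i^2h_i^{d/8}$. This proves the inequality for finite sums, and the statement for series follows.

\medskip
{\bf (b)} We use large and small blocks, as in \cite{RT,Amiri}. Fix $\eta\in(0,1)$ and let $k=\lfloor n^{\eta\kappa/10}\rfloor$. Discard the indices outside $[n^\eta,n^2]$. Cut the others into intervals of $k$ consecutive integers, and discard every $k$th interval. For one of the $k$ possible phases, the discarded intervals carry at most a fraction $1/k$ of $\sum_ia_{ni}^2$. What remains consists of groups of at most $k^2$ terms, at mutual distance at least $k$.

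By the inequality of Volkonskii and Rozanov \cite{VR}, the characteristic function of the sum of $j$ such groups differs from the product of their characteristic functions by at most $16(j-1)\alpha(k)$. Here this is at most $16n^2\alpha(k)\to0$.

H\"older's inequality gives $\E|\Psi_i|^3\le C_qh_i^{-d/2-d/q}$ for every $q>1$, so that $|a_{ni}|\,\E|\Psi_i|^3\le Ci^{-\kappa/2}$. The third absolute moments of the groups therefore add up to at most
$$k^4\sum_{i\ge n^\eta}|a_{ni}|^3\,\E|\Psi_i|^3\le Ck^4n^{-\eta\kappa/2}\to0 .$$
Hence the product of the characteristic functions at $\xi$ is $\exp(-\xi^2\sigma_n^2/2)+o(1)$, where $\sigma_n^2$ is the sum of the variances of the groups. By (a), both $|\sigma_n^2-f(0)v(0)s^2|$ and the variance of the discarded part are at most $o(1)+C\sum_{i\notin[n^\eta,n^2]}a_{ni}^2$. Let $n\to\infty$ and then $\eta\to0$. \hfill$\square$

\section{Proof of main result}\label{proofs}

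{\it Proof of Theorem \ref{main}.} We first obtain an almost sure linear expansion of the error, and then apply Lemma \ref{clt}. Fix a sample path on which (\ref{apriori}) and Lemma \ref{operator} hold. We claim that
\begin{equation}\label{claim}
e-u\in\cO(\kappa)\quad\text{for some }u\in\mathcal E .
\end{equation}
Suppose that $\tilde e:=e-u\in\cO(\mu)$ for some $u\in\mathcal E$ and $\mu\le\kappa$. By (\ref{apriori}), this is true with $u=0$ and $\mu=-1$. Equation (\ref{eq}) gives
$$\tilde e=g+T\tilde e-(u-Tu).$$
By Lemma \ref{operator}(a), (c) and (d), the right side lies in $\cR(\mu)$. So Lemma \ref{operator}(b) applies to $\tilde e$, and
\begin{equation}\label{step}
\tilde e-\bar T\tilde e-g_1-g_2\in\cO(\mu+\theta).
\end{equation}
Let $\mu'=\min(\mu+\theta,\kappa)$. Then $\tilde e-\bar T\tilde e\in\cO(\mu')$, and Lemma \ref{averaged}(b) provides $w$ and $w'$ with
$$\tilde e-t^{-\lambda}(w+w'\cdot y)\in\cO(\mu').$$
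If $\lambda\ge\kappa$, it follows that $\tilde e\in\cO(\mu')$. If $\lambda<\kappa$, then $t^{-\lambda}w'\cdot y\in\mathcal E$, and there are two cases. When $\mu>\lambda$, evaluation at $y=0$ shows that $w=0$. When $\mu\le\lambda$, we may replace $wt^{-\lambda}$ by $wu_0$, because $u_0-t^{-\lambda}\in\cO(\lambda+\nu)\subset\cO(\mu')$. In every case $e$ differs from an element of $\mathcal E$ by a field in $\cO(\mu')$. Finitely many such steps prove (\ref{claim}).

Now use (\ref{step}) with $\mu=\kappa$. By Lemma \ref{averaged}(a), the field $\tilde e-A-\bar B$ solves the averaged equation with a forcing term in $\cO(\kappa+\theta)$. Since $\kappa+\theta\le\lambda+2\nu$, Lemma \ref{averaged}(b) applies once more. We evaluate its conclusion at $t=n$, $y=0$, and note that $u(n,0)$ and $\bar B(n)-B_n$ are constant multiples of $n^{-\lambda}$. Thus, almost surely, there is a finite number $w^*$ such that
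\begin{equation}\label{rep}
R_n^\ell(0)-r(0)=A(n,0)+B_n+w^*n^{-\lambda}+O(n^{-\kappa-\theta/2}).
\end{equation}
Moreover
\begin{equation}\label{A}
\sqrt{nh_n^d}\,A(n,0)=\frac{c}{f(0)}\sum_{i\le n}i^{-1/2}(i/n)^{\lambda-\kappa}\,\Psi_i(L_{i/n}),
\end{equation}
and by (\ref{L1}) all the $L_t$ belong to one class $\mathcal K$.

\medskip
{\bf (a)} Here $\lambda>\kappa$, so the last two terms of (\ref{rep}) are almost surely $o(n^{-\kappa})$. Apply Lemma \ref{clt}(b) to (\ref{A}), with $a_{ni}=i^{-1/2}(i/n)^{\lambda-\kappa}\mathbf 1_{\{i\le n\}}$ and $\phi_{ni}=L_{i/n}$. The sums $\sum_ia_{ni}^2\|L_{i/n}\|_2^2$ are Riemann sums converging to $s_\ell^2(p)/c^2$, and (a) follows.

\medskip
{\bf (b)} Here $\lambda=\kappa$, and the last two terms of (\ref{rep}) are almost surely $o(n^{-\kappa}\sqrt{\ln n})$. Take $a_{ni}=(i\ln n)^{-1/2}\mathbf 1_{\{i\le n\}}$. Then $\sum_{i<n^\eta}a_{ni}^2\to\eta$, and $\sum_ia_{ni}^2\|L_{i/n}\|_2^2\to\|L_0\|_2^2$ by the continuity of $L_t$ at $t=0$. Lemma \ref{clt}(b) gives the result.

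\medskip
{\bf (c)} Here $\lambda<\kappa$. By (\ref{claim}), $n^\lambda e(n,0)$ has an almost sure finite limit $W$. By (\ref{rep}), $w^*$ is an almost sure limit of random variables, so it is measurable. By Lemma \ref{clt}(a), the series
$$A_\infty=\frac{c}{f(0)}\sum_{i\ge1}i^{\lambda-1}h_i^{-d/2}\,\Psi_i(L_0)$$
converges in $L^2$. Since $L_t=0$ for $t>1$,
$$\sqrt{nh_n^d}\left[A(n,0)-n^{-\lambda}A_\infty\right]=\frac{c}{f(0)}\sum_{i\ge1}a_{ni}\Psi_i(\phi_{ni}),$$
where
$$a_{ni}=i^{-1/2}(i/n)^{\lambda-\kappa}\min(1,i/n)^{2\nu},\qquad\phi_{ni}=\frac{L_{i/n}-L_0}{\min(1,i/n)^{2\nu}} .$$
By (\ref{L1}), and (\ref{L2}) with $w=0$, the $\phi_{ni}$ belong to one class $\mathcal K$. Because $\lambda-\kappa<0<\lambda-\kappa+2\nu$, the other conditions of Lemma \ref{clt}(b) hold, with $s^2=\tilde s_\ell^{\,2}(p)/c^2\in(0,\infty)$. In particular $n^\lambda A(n,0)\to A_\infty$ in probability. As $n^\lambda B_n\to0$, (\ref{rep}) shows that $W=w^*+A_\infty$ almost surely. Substituting this in (\ref{rep}) gives the stated normal limit.

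It remains to show that $P(W=z)=0$ for each real $z$. Let $\mathcal F_n$ be generated by the input sequence up to time $n$, and put
$$G_n=\frac{c}{f(0)}\sum_{i>n+\sqrt n}i^{-1/2}(i/n)^{\lambda-\kappa}\,\Psi_i(L_0).$$
By Lemma \ref{clt}, $G_n$ converges in law to a nondegenerate normal variable $G$, while the same sum over $n<i\le n+\sqrt n$ tends to $0$ in $L^2$. By (\ref{rep}), $w^*n^{-\lambda}$ differs from an $\mathcal F_n$-measurable variable by $o(n^{-\kappa})$ almost surely. Hence there are $\mathcal F_n$-measurable variables $H_n$ with
$$\sqrt{nh_n^d}\;n^{-\lambda}(W-z)=G_n-H_n+o_P(1).$$
Fix $\eta,M>0$. Cover $[-M-\eta,M+\eta]$ by finitely many disjoint intervals $J$ of length $\eta$, and let $J'$ be the closed concentric interval of length $3\eta$. Then
\begin{align*}
P(W=z)&\le P(|G_n-H_n|\le\eta)+o(1)\\
&\le P(|G_n|>M)+\sum_J\left[P(H_n\in J)P(G_n\in J')+\alpha(\lfloor\sqrt n\rfloor)\right]+o(1).
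\end{align*}
Since $G$ has a bounded density, letting $n\to\infty$ gives $P(W=z)\le P(|G|>M)+C\eta$, with $C$ independent of $\eta$ and $M$. So $P(W=z)=0$. \hfill$\square$

\medskip
{\it Proof of Corollary \ref{iff}.} The condition on $\ell$ is a rearrangement of $\lambda>\kappa$, and its sufficiency is Theorem \ref{main}(a). In cases (b) and (c), after a nonrandom centring and multiplication by a factor that is $o(\sqrt{nh_n^d})$, the estimator has a continuous limit law. The distribution functions then converge uniformly. Hence
$$\sup_zP\left(\sqrt{nh_n^d}\,|R_n^\ell(x)-z|\le M\right)\to0\quad\text{for every }M,$$
which gives both remaining assertions. \hfill$\square$

\medskip
{\it Proof of Corollary \ref{series}.} {\bf (a)} Use Plancherel's theorem, (\ref{L}) and the substitution $t^{2(c-\kappa)}=e^{-a}$. Since $c/(c-\kappa)=1/p_\ell$,
$$s_\ell^2(p)=\frac{c^2}{2(c-\kappa)}\int\frac{\widehat K(\xi)^2}{(2\pi)^d}\int_0^\infty\exp\left\{-a+\frac{p}{p_\ell}\int_0^a\widehat K(e^{-\gamma w}\xi)\,dw\right\}da\,d\xi .$$
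We may expand in powers of $p/p_\ell$, because $|\widehat K|\le1$ and $p<p_\ell$. The $k$th coefficient of the inner integral is
$$\int_{0<w_1<\dots<w_k}e^{-w_k}\prod_{j\le k}\widehat K(e^{-\gamma w_j}\xi)\,dw=\E\prod_{j\le k}\widehat K(e^{-\gamma E_j}\xi),$$
and integration in $\xi$ turns it into $M_k$. Also $c=\kappa/(1-p_\ell)$ and $c-\kappa=cp_\ell$, which gives the stated factor. By dominated convergence and Campbell's formula,
$$M_k\to\int\frac{\widehat K(\xi)^2}{(2\pi)^d}\exp\left\{-\int_0^\infty\left[1-\widehat K(e^{-\gamma w}\xi)\right]dw\right\}d\xi>0 .$$

{\bf (b)} The $k$th term of $s_\ell^2(p)$ is $\frac12p^kc^{k+2}(c-\kappa)^{-k-1}M_k$, where $c=2\kappa+d\nu\ell$. Convolutions of radially nonincreasing densities are radially nonincreasing. Integrating out all the $U_j$ but one, we see that $\E(K*K)(\sum a_jU_j)$ is nonincreasing in each $a_j>0$. Since $\gamma$ decreases with $c$, each $M_k$ is nonincreasing in $c$. Also $M_0$ is constant and $M_1>0$. Furthermore
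$$\frac{d}{dc}\ln\frac{c^{k+2}}{(c-\kappa)^{k+1}}=\frac{c-(k+2)\kappa}{c(c-\kappa)} .$$
So when $\ell$ moves from $0$ to a small positive value, the term $k=0$ increases by $O(\ell^2)$, the term $k=1$ decreases by at least a positive multiple of $\ell$, and no other term increases. Thus $s_\ell^2(p)<s_0^2(p)$.

Finally, $\sqrt{nh_n^d}\,B_n\to0$ if $\nu>1/(d+4)$. If $\nu=1/(d+4)$, then $B_n=bh_n^2/(p_\ell-p)$, and $p_\ell$ increases with $\ell$. \hfill$\square$

\end{document}
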